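# A SHORT PROOF OF EXPONENTIAL POSTERIOR CONSISTENCY IN FINITE SEMIPARAMETRIC MIXTURES, WITH A CORRECTION

Claude

*Autonomous unpublished manuscript*

Ishwaran (1998) gave conditions for exponential posterior consistency in a finite semiparametric mixture when the prior on the mixing variables is a generalized Pólya urn scheme. We give a short proof of his theorem. The main step is a pointwise lower bound for the marginal density, which follows from the fact that a multinomial probability is at most one. No relative entropy, second-order expansion or representation theorem for the urn is needed.

The part of the theorem that concerns exchangeable urns is proved under the original hypotheses. So is the part that concerns general urns, whenever the exponent $\delta_n$ grows faster than $(\log n)^2$. For other exponents we assume a bound on the urn that the original proof uses tacitly, and an example shows that without some such bound the statement is false. Under that bound, and hence for the Dirichlet process, the proof also removes a factor $\log n$ from the rate.

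*AMS subject classifications.* Primary 62G20; secondary 62G05.

*Key words and phrases.* Dirichlet process prior, marginal density, Pólya urn scheme, posterior consistency, semiparametric mixture.

## 1. Introduction

Consider a family of distributions $\mathbb P_{\theta,y}$ indexed by $(\theta,y)\in\Theta\times\mathscr Y\subseteq\mathbb R^{d_1}\times\mathbb R^{d_2}$, with jointly measurable densities $f(x|\theta,y)$ relative to a σ-finite measure $\lambda$. The data $X^n=(X_1,\dots,X_n)$ are i.i.d. from the distribution $\mathbb P_0$ with density

$$
f_0(x)=\sum_{j=1}^k p_jf_j(x),\qquad f_j(x)=f(x|\theta_0,y_{0,j}).\tag{1}
$$

Here $k<\infty$, the points $y_{0,j}$ are distinct, and the weights $p_j$ are positive and sum to one. None of these quantities is known. Inference about $\theta$ is based on the model

$$
(X_i|\theta,Y^n)\sim_{\rm ind}\mathbb P_{\theta,Y_i},\qquad(\theta,Y^n)\sim\pi=\pi_\theta\times\pi_{Y^n},\tag{2}
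$$

where $\pi_{Y^n}$ is the law of a generalized Pólya urn scheme. Theorem 3 of Ishwaran (1998) states that, under smoothness and testing conditions, the posterior mass outside a neighborhood of $\theta_0$ is less than $\exp(-r\delta_n)$, except on an event of probability $O(\delta_n^{-1}\log n)$. Our purpose is to give a simpler proof.

The difficulty is to bound the marginal density of the data from below. Ishwaran does this on average, through its relative entropy from the true law. He represents a conditioned urn as a Dirichlet mixture of i.i.d. sequences, localizes the mixing weights, and expands the relative entropy between finite mixtures to second order. We instead multiply out $\prod_if_0(x_i)$ as a sum over sequences of component labels and compare it with the marginal term by term. Only the mean value theorem and a count of urn draws are needed, and Markov's inequality then finishes the proof.

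The published statement needs one correction. The last step in the proof of Ishwaran's Lemma 1 requires $-\sum_{i=2}^n\log(1-\alpha_i)=O(\log n)$, where $\alpha_i$ is the probability that the urn produces a new value at time $i$. His hypothesis is only that $\sum_{i=2}^n\alpha_i=O(\log n)$, which is weaker when the $\alpha_i$ can approach one. We prove the theorem for every urn for which that step is valid. We also prove it for all the remaining urns when $(\log n)^2=o(\delta_n)$. When $\delta_n=O((\log n)^2)$, the published hypotheses do not even imply consistency.

The ingredients have a long history. The multinomial bound is standard in universal coding [see Csiszár and Shields (2004)]. Applying such bounds to each hidden label sequence is the idea behind the mixture inequalities of Liu and Narayan (1994), Gassiat and Boucheron (2003) and Chambaz, Garivier and Gassiat (2009), which are the closest precedents for our Lemma 1. Expansions of Dirichlet process marginals over partitions appear in Lo (1984) and Miller and Harrison (2014). From Ishwaran (1998) we keep the placement of the first $k$ draws near the true support points and the blocking scheme of Section 6. The use of tests is due to Schwartz (1965), and we use the streamlined form found in Ghosal and van der Vaart (2017), Chapter 6. For Dirichlet process location mixtures, Ascolani (2026) uses Taylor expansions and empirical process theory to obtain a lower bound in probability with an explicit power of $n$. Such precision is unnecessary here. None of these results is assumed below.

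Section 2 describes the urn. Section 3 states two lemmas and deduces the theorem, and Sections 5 and 6 prove the lemmas. The counterexample is in Section 4 and plays no part in the proof. We write $\mathbb Pg$ for the expectation of $g$ under $\mathbb P$, and $n_*=\lfloor\sqrt n\rfloor$.

## 2. Generalized Pólya urn scheme

Fix a distribution $H$ on $\mathscr Y$ with Lebesgue density $h$, and numbers $0<\alpha_i<1$ for $i\ge2$. Put $\alpha_1=1$. Given $Y^{i-1}$, the variable $Y_i$ is a fresh draw from $H$ with probability $\alpha_i$. Otherwise it is a copy of one of $Y_1,\dots,Y_{i-1}$, with the index chosen uniformly. The fresh draws up to time $n$ therefore occur exactly at the times in $S\subseteq\{1,\dots,n\}$ with probability

$$
w_S=\prod_{i\in S}\alpha_i\prod_{i\le n,\ i\notin S}(1-\alpha_i).
$$

The Dirichlet process with precision $A$ corresponds to $\alpha_i=A/(A+i-1)$.

Let $L_n=-\sum_{i=2}^n\log(1-\alpha_i)$. Because $-\log(1-\alpha)\le\alpha/(1-\alpha)$,

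$$
L_n=O\Big(\sum_{i=2}^n\alpha_i\Big)\qquad\text{if }\ \sup_{i\ge2}\alpha_i<1.\tag{3}
$$

This applies to every exchangeable urn. Indeed, $H$ has no atoms, so exchangeability gives

$$
\alpha_{i+1}=\Pr\big(Y_{i+1}\notin\{Y_1,\dots,Y_i\}\big)\le\Pr\big(Y_{i+1}\notin\{Y_1,\dots,Y_{i-1}\}\big)=\alpha_i .
$$

## 3. Exponential posterior consistency for θ

Write $f_0(x^n)=\prod_if_0(x_i)$, and let $\mathbb P_{\theta,y^n}$ be the distribution with density $f(x^n|\theta,y^n)=\prod_if(x_i|\theta,y_i)$. With $\Theta_\varepsilon=\{\theta:\|\theta-\theta_0\|<\varepsilon\}$, the posterior probability of interest is

$$
\pi(\Theta_\varepsilon^c\times\mathscr Y^n|x^n)=\frac{N_n(x^n)}{m_n(x^n)},
$$

where

$$
N_n(x^n)=\int_{\Theta_\varepsilon^c\times\mathscr Y^n}f(x^n|\theta,y^n)\,d\pi,\qquad m_n(x^n)=\int_{\Theta\times\mathscr Y^n}f(x^n|\theta,y^n)\,d\pi .
$$

Throughout, $\delta_n$ is a positive sequence with

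$$
\delta_n=O(n)\qquad\text{and}\qquad\log n=o(\delta_n).\tag{4}
$$

Conditions C2 and C3 below are those of Ishwaran (1998). Condition C1 is weaker than his, which also requires second derivatives and a square integrable envelope.

**CONDITION C1.** For $j=1,\dots,k$:

(i) There is an open ball in $\Theta\times\mathscr Y$, centered at $(\theta_0,y_{0,j})$, on which $\log f(x|\cdot,\cdot)$ is continuously differentiable for $\mathbb P_0$-almost all $x$. On this ball its gradient has norm at most $M(x)$, where $\mathbb P_0M<\infty$.

(ii) $\mathbb P_0|\log f_j|<\infty$.

**CONDITION C2.**

(i) $\pi_\theta$ has a Lebesgue density that is continuous and positive at $\theta_0$.

(ii) $h$ is continuous and positive at each $y_{0,j}$.

(iii) $\sum_{i=2}^n\alpha_i=O(\log n)$.

The first lemma is the main step. It is proved in Section 5.

**LEMMA 1.** *Under Conditions C1 and C2(i), (ii), there is a constant $C$ such that the following holds for all large $n$. If $\{1,\dots,k\}\subseteq S\subseteq\{1,\dots,n\}$ and $s=|S|$, then*

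$$
m_n(X^n)\ge w_S\,n^{-Cs}e^{-W}f_0(X^n)\qquad\text{a.s. }[\mathbb P_0^n],\tag{5}
$$

*where $W=W(X^n)\ge0$ and $\mathbb P_0^nW\le Cs$.*

The numerator $N_n$ is controlled by a test, which may be uniformly exponentially consistent (UEC) or only uniformly consistent (UC).

**CONDITION C3.** For each $\varepsilon>0$ there are $r_0>0$ and measurable sets $\Theta_n\subseteq\Theta$ and $\mathscr Y_n^*\subseteq\mathscr Y^n$ satisfying (i) and one of (ii), (ii)\*. Here $T_n=(\Theta_\varepsilon^c\cap\Theta_n)\times\mathscr Y_n^*$.

(i) Eventually $\pi_\theta(\Theta_n)\ge1-e^{-r_0\delta_n}$ and $\pi_{Y^n}(\mathscr Y_n^*)\ge1-e^{-r_0\delta_n}$.

(ii) There are sets $A_n$ such that eventually $\mathbb P_0^n(A_n^c)\le e^{-r_0\delta_n}$ and $\sup_{T_n}\mathbb P_{\theta,y^n}(A_n)\le e^{-r_0\delta_n}$.

(ii)\* The urn is exchangeable, and for each $0<\gamma<1$ there are tests $0\le\phi_n(X^n)\le1$ such that eventually $\mathbb P_0^n(1-\phi_n)\le\gamma$ and $\sup_{T_n}\mathbb P_{\theta,y^n}\phi_n\le\gamma$.

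The last condition is the correction discussed in the introduction.

**CONDITION C4.** Either (a) $L_n=o(\delta_n)$ or (b) $(\log n)^2=o(\delta_n)$.

The bound $L_n=O(\log n)$ used in the original proof implies (a), while (b) places no restriction on the urn. The next lemma, proved in Section 6, reduces the UC case to the UEC case and shows that C4 is then automatic.

**LEMMA 2.** *Under Conditions C2(iii) and C3(i), (ii)\*, the relations (4) and Conditions C3(i), (ii) and C4(a) all hold with $\delta_{n_*}$ in place of $\delta_n$, for suitable new sets and a new $r_0$.*

**THEOREM 3.** *Assume Conditions C1 and C2.*

(I) *If Conditions C3(i), (ii) and C4 hold, then for each $\varepsilon>0$ there is an $r>0$ with*

$$
\mathbb P_0^n\big\{\pi(\Theta_\varepsilon^c\times\mathscr Y^n|X^n)\ge e^{-r\delta_n}\big\}=O(\delta_n^{-1}\log n).\tag{6}
$$

*Under C4(a), the right-hand side improves to $O(\delta_n^{-1})$.*

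(II) *If Conditions C3(i), (ii)\* hold, then (6) holds with $\delta_{n_*}$ in place of $\delta_n$, and its right-hand side improves to $O(\delta_{n_*}^{-1})$.*

PROOF. By Lemma 2 it is enough to prove (I). Fix $\varepsilon$ and put $r=r_0/4$.

Under C4(a), take $S=\{1,\dots,k\}$, so that $s=k$ and $-\log w_S\le L_n+O(1)$. Otherwise C4(b) holds, and we add to $S$ every $i\le n$ with $\alpha_i>1/2$. Each $i>k$ then contributes to $w_S$ the factor $\max(\alpha_i,1-\alpha_i)\ge e^{-2\alpha_i}$, so both $s$ and $-\log w_S$ are $O(\log n)$ by C2(iii). In either case, $w_Sn^{-Cs}\ge e^{-r\delta_n}$ eventually.

Let $F_n$ be the event in (6). By Lemma 1, almost surely on $F_n\cap\{W\le r\delta_n\}$,

$$
f_0(X^n)\le e^{2r\delta_n}m_n(X^n)\le e^{3r\delta_n}N_n(X^n).
$$

By Fubini's theorem and C3(i), (ii),

$$
\int_{A_n}N_n\,d\lambda^n=\int_{\Theta_\varepsilon^c\times\mathscr Y^n}\mathbb P_{\theta,y^n}(A_n)\,d\pi\le3e^{-4r\delta_n}.
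$$

Consequently, using Markov's inequality for $W$,

$$
\begin{aligned}
\mathbb P_0^n(F_n)&\le\mathbb P_0^n(A_n^c)+\mathbb P_0^n\{W>r\delta_n\}+e^{3r\delta_n}\int_{A_n}N_n\,d\lambda^n\\
&\le e^{-4r\delta_n}+\frac{Cs}{r\delta_n}+3e^{-r\delta_n}=O(s/\delta_n).
\end{aligned}
$$

Since $s=k$ under C4(a) and $s=O(\log n)$ otherwise, the result follows. □

REMARK 1. Ishwaran (1998), Remark 1, suggests that the factor $\log n$ in (6) may be a cost of working in infinite dimensions. By (3), under the conditions of the theorem this factor is absent whenever $\sup_{i\ge2}\alpha_i<1$, and in particular for the Dirichlet process. With $\delta_n=n$, part (I) then gives $O(n^{-1})$, the parametric rate quoted in that remark.

REMARK 2. In the Rasch, Weibull and paired exponential examples of Ishwaran (1998), $\delta_n$ grows like a positive power of $n$, so C4(b) holds.

## 4. Example of posterior inconsistency

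We show that Condition C4 cannot be deleted from part (I), and that $(\log n)^2$ in C4(b) cannot be replaced by anything of smaller order.

**PROPOSITION 4.** *There is a model that satisfies Conditions C1 (also in its original form), C2 and C3(i), (ii) for every $\delta_n=O((\log n)^2)$ obeying (4), and in which the posterior probability of $\{\|\theta-\theta_0\|\ge1\}$ tends to one almost surely.*

PROOF. Let the observations take values in $\{0,1\}$, let $\Theta=\mathscr Y=\mathbb R$, and put

$$
f(0|\theta,y)=1-f(1|\theta,y)=\begin{cases}\exp(-\theta^2-y^2),&|\theta|<1,\\ \exp(-e^{-|\theta|}),&|\theta|\ge1.\end{cases}
$$

Take $k=1$ and $\theta_0=y_{0,1}=0$, so that all observations are zero almost surely. Let $H$ and $\pi_\theta$ be centered normal with variances $1$ and $100$, respectively. For $i\ge2$, let $\alpha_i=1-1/i$ if $i$ is a power of two, and $\alpha_i=1/i$ otherwise.

Condition C2 is clear. Both forms of C1 hold because $\log f(0|\theta,y)$ is a polynomial near the origin. For C3, take $A_n=\{(0,\dots,0)\}$, $\mathscr Y_n^*=\mathbb R^n$ and $\Theta_n=\{|\theta|\le\frac12\log n\}$. Then

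$$
\mathbb P_0^n(A_n)=1,\qquad\pi_\theta(\Theta_n^c)\le2e^{-(\log n)^2/800},\qquad\sup_{T_n}\mathbb P_{\theta,y^n}(A_n)\le\max\big(e^{-n\varepsilon^2},e^{-\sqrt n}\big).
$$

The region $|\theta|\ge1$ contributes to $m_n(0,\dots,0)$ at least

$$
e^{-1}\pi_\theta\{|\theta|\ge\log n\}=\exp\big\{-(\tfrac1{200}+o(1))(\log n)^2\big\}.\tag{7}
$$

The region $|\theta|<1$ contributes at most $R_n=E\exp(-\sum_{i\le n}Y_i^2)$, where the expectation is taken under the urn. It remains to show that $R_n$ is of smaller order than (7).

Take $n$ large and put $q=\lfloor(\log n)/10\rfloor$. Let $K_i$ count the indices $l\le i$ with $|Y_l|>n^{-1/8}$. Then

$$
R_n\le\Pr\{K_{n_*}\le q\}+\Pr\{K_{n_*}>q,\ K_n\le n^{1/3}\}+\exp(-n^{1/12}).\tag{8}
$$

For the first term, choose $2q$ powers of two in $[n^{1/4},n_*]$. This is possible because $1/(4\log2)>1/5$. At each chosen time $t$, the conditional probability given $Y^{t-1}$ that $|Y_t|\le n^{-1/8}$ is at most $1/t+n^{-1/8}\le2n^{-1/8}$. If $K_{n_*}\le q$, this event occurs at $q$ or more of the chosen times. The first term is therefore at most

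$$
\binom{2q}{q}(2n^{-1/8})^q\le(8n^{-1/8})^q.
$$

For the second term we use a factorial moment, a standard device for urns. For integers $K>q$, set $\psi(K)=1/[(K-1)\cdots(K-q)]$. Then $K^{-q}\le\psi(K)\le1$ and $\psi(K+1)=(1-q/K)\psi(K)$. Given $Y^i$, the count $K_i$ increases by one with probability at least $(1-\alpha_{i+1})K_i/i$, and otherwise it is unchanged. Hence, on $\{K_i>q\}$,

$$
E[\psi(K_{i+1})|Y^i]\le\psi(K_i)\exp\{-q(1-\alpha_{i+1})/i\}.
$$

Since $\sum_i\alpha_{i+1}/i<\infty$, eventually $\sum_{i=n_*}^{n-1}(1-\alpha_{i+1})/i\ge\frac12\log n-1$. Iteration gives $E[\psi(K_n);K_{n_*}>q]\le(en^{-1/2})^q$. By Markov's inequality, the second term in (8) is at most $(en^{-1/6})^q$.

Thus $R_n\le\exp\{-(\frac1{80}+o(1))(\log n)^2\}$, which is of smaller order than (7). □

## 5. Pointwise matched marginal

PROOF OF LEMMA 1. Let $B_0,B_1,\dots,B_k$ be the balls of radius $1/n$ around $\theta_0,y_{0,1},\dots,y_{0,k}$, and put $c=1+\max(d_1,d_2)$. For large $n$, the balls $B_1,\dots,B_k$ are disjoint, and C2(i), (ii) give $\pi_\theta(B_0)\ge n^{-c}$ and $H(B_j)\ge n^{-c}$. By C1(i) and the mean value theorem, for $\mathbb P_0$-almost all $x$,

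$$
f(x|\theta,y)\ge e^{-2M(x)/n}f_j(x)\qquad\text{for }(\theta,y)\in B_0\times B_j.\tag{9}
$$

Consider the label sequences $z\in\{1,\dots,k\}^n$ with $z_i=\min(i,k)$ for $i\in S$, the labels outside $S$ being free. They index disjoint boxes

$$
E_z=B_0\times B_{z_1}\times\cdots\times B_{z_n}.
$$

We bound $\pi(E_z)$ one draw at a time. Suppose that $Y_l\in B_{z_l}$ for all $l<i$. If $i\in S$, a fresh draw puts $Y_i$ in $B_{z_i}$ with probability at least $\alpha_in^{-c}$. If $i$ is the $t$th index outside $S$ with label $j$, then at least $t$ earlier values, counting $Y_j$, lie in $B_j$. A copy therefore puts $Y_i$ in $B_j$ with probability at least $(1-\alpha_i)t/i$. Multiplying these bounds, with $n_j=\#\{i\notin S:z_i=j\}$, gives

$$
\pi(E_z)\ge w_S\,n^{-c(s+1)}\,\frac{n_1!\cdots n_k!}{n!}.
$$

Now $n!\le n^s(n-s)!$, and a multinomial probability is at most one:

$$
\frac{(n-s)!}{n_1!\cdots n_k!}\,p_1^{n_1}\cdots p_k^{n_k}\le1.
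$$

Hence, for any $C\ge2c+1$,

$$
\pi(E_z)\ge w_S\,n^{-Cs}\prod_{i\notin S}p_{z_i}.\tag{10}
$$

Integrate the likelihood over the boxes, using (9) and (10). With $\bar M=n^{-1}\sum_{i\le n}M(x_i)$, we obtain

$$
m_n(x^n)\ge w_S\,n^{-Cs}e^{-2\bar M}\Big(\prod_{i\in S}f_{\min(i,k)}(x_i)\Big)\sum_z\prod_{i\notin S}p_{z_i}f_{z_i}(x_i).
$$

By (1), the sum over $z$ equals $\prod_{i\notin S}f_0(x_i)$. For the factors with $i\in S$, put $g=\max_{1\le j\le k}|\log f_j|$, which is $\mathbb P_0$-integrable by C1(ii). Then $f_j\ge e^{-g}$ and $f_0\le e^{g}$, so $f_j\ge e^{-2g}f_0$. This proves (5) with

$$
W=2\bar M+2\sum_{i\in S}g(X_i).
$$

Finally, $\mathbb P_0^nW=2\mathbb P_0M+2s\,\mathbb P_0g\le Cs$ for a large enough constant $C$. □

## 6. From UC to UEC tests

PROOF OF LEMMA 2. Write $b=n_*$. We have $\delta_b=O(b)$ and $\log n\le2\log(b+1)=o(\delta_b)$, which gives (4). Exchangeability, (3) and C2(iii) give $L_n=O(\log n)=o(\delta_b)$, which is C4(a).

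Fix $\varepsilon$ and split the first $b^2$ indices into $b$ blocks of length $b$. As the new sets in C3(i), take the old set $\Theta_b$ and

$$
\{y^n:\text{every block of }y^n\text{ lies in }\mathscr Y_b^*\}.
$$

By exchangeability, each block of $Y^n$ has law $\pi_{Y^b}$. The complement of either set therefore has prior probability at most $be^{-r_0\delta_b}$, which is eventually less than $e^{-r_0\delta_b/2}$.

Take $\gamma=1/32$ in C3(ii)\*, and let a block of observations accept $\mathbb P_0$ if $\phi_b>1/2$ on that block. By Markov's inequality, each block errs with probability at most $1/16$, both under $\mathbb P_0^n$ and under every $\mathbb P_{\theta,y^n}$ with $(\theta,y^n)$ in the new set $T_n$. Let $A_n$ be the event that more than half of the blocks accept. This test errs only if at least $b/2$ blocks err. The blocks are independent under each of these distributions, so a union bound over subsets of blocks shows that every error probability is at most

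$$
2^b(1/16)^{b/2}=2^{-b}.
$$

Since $\delta_b=O(b)$, Conditions C3(i), (ii) hold for the sequence $\delta_{n_*}$ with a sufficiently small new $r_0>0$. □
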